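# The Many-User Load of Decentralized Coded Caching with Split $m$-File Linear Placement, to Within $m+1$ Files

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized coded caching, users fill their caches independently, without knowing how many of them will be active. We ask what is gained when a cached symbol may combine $m$ files. We call a linear placement *split* if the library is cut into disjoint blocks, each drawn from at most $m$ files, and coding stays inside the blocks. For $N$ files and memory size $M$, we show that the optimal worst-case load of split placements, as the number of users tends to infinity, lies between $Nf_m(M)-(m+1)$ and $Nf_m(M)$, where
$$f_m(M)=\mathbb E\left[\frac{m}{m+\mathrm{Poisson}(mM)}\right].$$
The upper bound is met by an explicit placement that works for every number of users, over every finite field, and for scalar linear function demands. The converse allows arbitrary nonlinear delivery. For fixed $M>0$ and $N\to\infty$, the normalized load decreases strictly with $m$, from the uncoded value $(1-e^{-M})/M$ towards $1/(1+M)$. For placements that are not split we do not find the optimum. We show that, with many users and many files, no linear placement improves on our scheme by more than a factor $1+1/m$.

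## I. Introduction

Coded caching lets one broadcast serve several users who hold different parts of a library. The scheme of Maddah-Ali and Niesen [1], with the delivery of Yu, Maddah-Ali and Avestimehr (YMA) [2], is optimal under uncoded placement [2], [3]. It is within a factor of about two of the unrestricted optimum [4]. Its decentralized version [5], [2] needs no coordination among the users and no knowledge of their number $K$.

Coded placement can do better. The schemes of [6] and [7] cache sums of symbols from different files, at memory sizes $M\le N/K$. That range vanishes as $K$ grows. The scheme of [8] covers larger memories and is also designed for a given $K$. Recent hotplug constructions [11], [12] remove the need to know which users are active, but are tuned to their number. The decentralized schemes of [9], [10] code each file separately.

Ma and Tuninetti [13] formulated decentralized caching with general linear prefetching, and graded placements by the number $m$ of files that a cached symbol may involve. They studied uniformly random coefficients with $m=1$, for which they gave matching bounds for up to three users and for small or large memory. They left open the achievability and converse for $m\ge2$. At the other extreme, Yao and Jafar [14] used asymptotic interference alignment for broadcast with generic linear side information and demands. In caching notation their many-user load is $N/(1+M)$ for $M\le N-1$. It uses large fields and cached symbols that involve all $N$ files.

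This leaves the question behind the hierarchy of [13]: when the number of users is unknown and may be very large, what is it worth to mix two files, or three, or $m$?

### A. Contributions

We answer the question for split placements (Definition 2). This class contains every linear placement that codes the files separately. It also contains the placement of [7], whose pieces are indexed by subsets of files.

- Theorem 1 gives a split prefetching scheme with load at most $Nf_m(M)$ for every $K$.
- Theorem 2 shows that no split prefetching scheme does better than $Nf_m(M)-(m+1)$ as $K\to\infty$, under any delivery.
- Theorem 3 gives weaker converses without the splitting assumption. They imply that, for many files and small memory, every level of the hierarchy improves on the previous one.

The converse follows the genie-aided method of [2]–[4], with one change. The genie does not accumulate the users' caches, since independent coded caches need not overlap. It accumulates a random subspace built from many caches. This subspace reveals no more than one cache does on average, and it overlaps a fresh cache almost as much as a uniformly random uncoded cache would.

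Our scheme uses structured coefficients. The uniformly random placement of [13] is not split for $1<m<N$, so only Theorem 3 applies to it.

### B. Paper Outline

Section II states the model. Sections III and IV present the achievability and the converse, and Sections V and VI prove them. Section VII concludes.

### C. Notation Convention

- $[n]=\{1,\dots,n\}$. Entropies are in base $q$.
- $\mathrm{Poi}(x)$ and $\mathrm{Bin}(a,p)$ denote Poisson and binomial random variables.
- For an integer $i\ge1$ and a real $x\ge0$,
$$\varphi_i(x)=\mathbb E\left[\frac{i}{i+\mathrm{Poi}(x)}\right]=i\int_0^1(1-\theta)^{i-1}e^{-x\theta}\,d\theta. \tag{1}$$
The two forms agree because $\frac{i}{i+\ell}=\int_0^1 iy^{i+\ell-1}dy$. Thus $f_m(M)=\varphi_m(mM)$.

## II. Problem Formulation

We use the model of [13].

- A server holds $N$ independent files $F_1,\dots,F_N$, each uniform on $\mathbb F_q^B$. We write $F$ for the whole library.
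- **Placement Phase.** A prefetching scheme $P$ specifies, for each $B$, a distribution on matrices with at most $MB$ rows. User $k$ draws $\mathbf E_k$ from it independently and stores $\mathbf E_kF$. The distribution does not depend on $K$.
- **Delivery Phase.** Each of $K$ users requests a linear combination $\sum_nd_{k,n}F_n$ with $d_{k,n}\in\mathbb F_q$. The demands and the matrices are known to all. The server broadcasts an arbitrary function $X$ of the library, of length $RB$.
- **Decoding.** Each user recovers its request from $X$ and its cache, with error probability vanishing as $B\to\infty$.
- **Performance.** Let $R^\star(\mathbf E_1,\dots,\mathbf E_K)$ be the least load that suffices for every demand. Define
$$\Delta_K^{(P)}=\limsup_{B\to\infty}\mathbb E\,R^\star,\qquad \Delta_\infty^{(P)}=\sup_K\Delta_K^{(P)}=\lim_{K\to\infty}\Delta_K^{(P)}.$$

Our converses use only requests for single files. All results therefore hold for file retrieval too.

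**Definition 1.** For $m\in[N]$, an *$m$-file placement* is one in which every cached symbol is a linear function of at most $m$ files.

These are the placements supported on the class $\mathfrak L_m$ of [13], with an arbitrary distribution of coefficients.

**Definition 2.** An $m$-file placement is *split* if the following holds. Each file $F_n$ is partitioned into subfiles $F_{n,T}$, indexed by the $m$-subsets $T\subseteq[N]$ that contain $n$. Every cached symbol is a linear function of a single *block* $(F_{n,T}:n\in T)$.

The partition is common to all users. Subfiles may have different sizes and may be empty. For $m=1$ and $m=N$, every $m$-file placement is split. We write
$$\Delta^{\rm split}_m(N,M)=\inf_P\Delta_\infty^{(P)},$$
where the infimum is over split $m$-file prefetching schemes.

### A. Decentralized Scheme with Uncoded Placement

Let $\gamma=M/N$ and $K\ge N$. The optimal decentralized load under uncoded placement is [2]
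$$\frac{1-\gamma}{\gamma}\left(1-(1-\gamma)^N\right). \tag{2}$$
For fixed $M$, its ratio to $N$ tends to $(1-e^{-M})/M=f_1(M)$.

### B. Centralized Scheme with Coded Placement

For $K\ge N$, Gómez-Vilardebó [7] caches sums of $m$ symbols and achieves
$$(M,R)=\left(\frac{N}{Km},\;N-\frac{N(N+1)}{K(m+1)}\right). \tag{3}$$
In that scheme, different users cache functions of disjoint parts of the library. At fixed $M>0$ this is impossible for large $K$.

## III. Achievability with Split $m$-File Placement

### A. Example for $m=2$

Consider three users $1',2',3'$ who request files $1,2,3$. Let $\alpha,\beta,\chi$ be codewords of the parity-check code $\{y:y_1+y_2+y_3=0\}$, with coordinates assigned as follows.

| Codeword | Coordinate 1 | Coordinate 2 | Coordinate 3 |
|---|---|---|---|
| $\alpha$ | cached by $1'$ | symbol of $F_2$ | symbol of $F_3$ |
| $\beta$ | symbol of $F_1$ | cached by $2'$ | symbol of $F_3$ |
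| $\chi$ | symbol of $F_1$ | symbol of $F_2$ | cached by $3'$ |

Each cached symbol involves two files. The server sends the codewords $\alpha-\beta$ and $\alpha-\chi$, which costs four symbols. User $1'$ reads their first coordinates and uses $\alpha_1$ to recover $\beta_1$ and $\chi_1$. The other users do the same with their own coordinates. Four transmitted symbols thus deliver six requested ones.

Files and users play the same role here: both occupy coordinates of one code. The general scheme uses a longer maximum distance separable (MDS) code and all assignments of files and users to its coordinates.

### B. General Scheme

**Theorem 1.** For every $q$, $N$, $m\in[N]$ and $M\in[0,N]$, there is a split $m$-file prefetching scheme $P$, with linear delivery, such that
$$\Delta_K^{(P)}\le Nf_m(M)\quad\text{for every }K.$$

The proof is in Section V.

### C. Numerical Example

Table I lists values of $f_m(M)$. At these memory sizes, mixing two files obtains between 42% and 59% of the saving available as $m\to\infty$.

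**Table I.** The normalized load $f_m(M)$.

| $M$ | $m=1$ (uncoded) | $m=2$ | $m=3$ | $m\to\infty$ |
|---|---|---|---|---|
| $1/2$ | 0.787 | 0.736 | 0.714 | 0.667 |
| $1$ | 0.632 | 0.568 | 0.544 | 0.500 |
| $2$ | 0.432 | 0.377 | 0.361 | 0.333 |
| $4$ | 0.245 | 0.219 | 0.212 | 0.200 |

## IV. Converse with Linear Placement

In both theorems below, $K\ge N$, $L=\lfloor K/N\rfloor$, and the delivery is arbitrary.

**Theorem 2.** Every split $m$-file prefetching scheme satisfies
$$\Delta_K^{(P)}\ge Nf_m(M)-(m+1)-\frac{N^2}{L}.$$

**Theorem 3.** Every linear prefetching scheme satisfies
$$\Delta_K^{(P)}\ge\frac{N}{1+M}-1-\frac{N^2}{L}. \tag{4}$$
Every $m$-file prefetching scheme, split or not, satisfies
$$\Delta_K^{(P)}\ge N-\frac{m}{m+1}(N+1)M. \tag{5}$$

The proofs are in Section VI. Bound (5) needs only the classical genie argument, in the form found in [4] and [11, Theorem 3]. Theorems 1 and 2 together give our main result.

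**Corollary 1.** For every $q$, $N$, $m\in[N]$ and $M\in[0,N]$,
$$Nf_m(M)-(m+1)\;\le\;\Delta^{\rm split}_m(N,M)\;\le\;Nf_m(M).$$
In particular, for fixed $m$ and $M$,
$$\lim_{N\to\infty}\frac{\Delta^{\rm split}_m(N,M)}{N}=f_m(M).$$

We record four consequences. In the first three, $m$ and $M>0$ are fixed, $K\to\infty$, and then $N\to\infty$.

*a) Every additional file helps a split placement.* Let $Y_m$ be the mean of $m$ independent $\mathrm{Poi}(M)$ variables, so that $f_m(M)=\mathbb E[1/(1+Y_m)]$. The variable $Y_{m+1}$ is the average of its $m+1$ leave-one-out means. Strict convexity gives $f_{m+1}(M)<f_m(M)$. In particular, two-file placement beats (2) by a constant factor at every such $M$.

*b) Splitting and sparsity together cost at most a factor $1+1/m$.* For $y,\nu>0$,
$$\frac1y=\frac1\nu-\frac{y-\nu}{\nu^2}+\frac{(y-\nu)^2}{\nu^2y}.$$
Take $y=1+Y_m\ge1$ and $\nu=1+M$. Since $Y_m$ has variance $M/m$,
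$$\frac1{1+M}\le f_m(M)\le\frac1{1+M}+\frac{M}{m(1+M)^2}.$$
By (4), Theorem 1 is within a factor $1+1/m$ of every linear prefetching scheme.

*c) The hierarchy is strict without splitting too.* From (1), $f_m(M)=1-\frac{m}{m+1}M+O(M^2)$ as $M\to0$. By (5), this slope is optimal among all $m$-file placements. For small enough $M$, our $(m+1)$-file scheme therefore beats every $m$-file scheme.

*d) Centralization does not improve the many-user bound.* Suppose a centralized split placement for $K_0$ users has load $R$. Let each decentralized user draw one of its $K_0$ caches uniformly. Then $\Delta_K^{(P)}\le R+NK^2/K_0$, since the server can send the whole library if two draws coincide. Letting $K_0\to\infty$ and then $K\to\infty$ shows that the lower bound in Corollary 1 also holds for centralized split placements as their number of users tends to infinity.

## V. Proof of Achievability in Theorem 1

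Fix integers $\Lambda\ge N$ and $a\ge0$, and put $s=m+a$. We first construct $\Lambda$ caches, indexed by *labels* $1',\dots,\Lambda'$.

Let $\mathbb F$ be an extension of $\mathbb F_q$ with at least $s$ elements. Every $\mathbb F$-linear operation is also $\mathbb F_q$-linear. Let $\mathcal C$ be a Reed–Solomon code of length $s$ and dimension $m$ over $\mathbb F$.

A *word* is a sequence of $s$ letters, each a file index or a label. Let $\mathcal W_j$ be the set of words with exactly $j$ file indices. Letters may repeat. We write $v^{p\to z}$ for the word $v$ with its $p$-th letter replaced by $z$.

*Placement Phase.* Index the symbols of every file by the sequences that consist of one blank $*$, $m-1$ file indices and $a$ labels. The resulting file length $B_0$, in symbols of $\mathbb F$, satisfies
$$NB_0=m|\mathcal W_m|.$$
For $v\in\mathcal W_m$, let $C(v)$ be the unique codeword of $\mathcal C$ such that
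$$C(v)_p=F_{v_p}[v^{p\to*}]\quad\text{whenever }v_p\text{ is a file index}.$$
The cache with label $k'$ stores $C(v)_p$ for all pairs $(v,p)$ with $v_p=k'$. It holds $a|\mathcal W_m|/\Lambda$ symbols, so its memory size is
$$\frac{aN}{m\Lambda}. \tag{6}$$
Each file symbol belongs to exactly one word, and each word involves at most $m$ files. Assigning each word to an $m$-set that contains its files shows that the placement is split.

*Delivery Phase.* Let label $k'$ request $\sum_nD_{k',n}F_n$, where unused labels have zero rows in $D$. For $u\in\mathcal W_{m-1}$, let $\nu(u,p)$ count the labels in $u$ before position $p$. Define the codeword
$$X(u)=\sum_{p:\ u_p\text{ is a label}}(-1)^{\nu(u,p)}\sum_{n=1}^N D_{u_p,n}\,C(u^{p\to n}). \tag{7}$$
The signs create linear dependences among the messages, as in [15].

Let $\delta_D$ be the coefficient matrix of (7), with rows indexed by $\mathcal W_{m-1}$ and columns by $\mathcal W_m$. The server sends $X(u)$ for the words $u$ in a row basis of $\delta_D$. This takes $m\operatorname{rank}\delta_D$ symbols and determines every $X(u)$.

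*Decoding.* Fix a label $k'$ and a symbol index with its blank at position $p$. Fill the blank with $k'$ to obtain $u\in\mathcal W_{m-1}$, and read coordinate $p$ of (7).

The term of position $p$ equals $\pm\sum_nD_{k',n}F_n[u^{p\to*}]$, which is the requested symbol up to sign. Every other term involves only words that still have $k'$ at position $p$. Coordinate $p$ of those codewords is in the cache and can be subtracted.

*Performance.* Identify $\mathbb F^{\mathcal W_j}$ with the part of $(\mathbb F^N\oplus\mathbb F^\Lambda)^{\otimes s}$ that has $j$ factors equal to $\mathbb F^N$. Then $\delta_D$ is a signed sum of maps that apply $D$ to one factor. Changing bases in $\mathbb F^N$ and $\mathbb F^\Lambda$ shows that $\operatorname{rank}\delta_D$ depends only on $\operatorname{rank}D$.

This rank is largest when $D$ has rank $N$. To see this, take $D$ with diagonal $(1,\dots,1,t,\dots,t)$ and zeros elsewhere. Any minor of $\delta_D$ that vanishes for every nonzero $t$ in the algebraic closure also vanishes at $t=0$.

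We may therefore assume that label $n'$ requests $F_n$ for $n\le N$ and that the other rows of $D$ are zero. Call $1',\dots,N'$ the *leaders*. Put two words in the same group if they agree after each leader $n'$ is identified with the file index $n$. The matrix $\delta_D$ is block diagonal over these groups.

Consider a group in which $m+\ell$ positions hold file indices or leaders. Its words in $\mathcal W_m$ correspond to the $\ell$-subsets of those positions, namely the positions that hold leaders. Its words in $\mathcal W_{m-1}$ correspond to the $(\ell+1)$-subsets. On this group, (7) is exterior multiplication by a vector with entries $\pm1$, from $\bigwedge^\ell\mathbb F^{m+\ell}$ to $\bigwedge^{\ell+1}\mathbb F^{m+\ell}$. Completing that vector to a basis shows that the rank is
$$\binom{m+\ell-1}{\ell}=\frac{m}{m+\ell}\binom{m+\ell}{\ell}.$$
In a uniformly random word of $\mathcal W_m$, the number of leaders is $\mathrm{Bin}(a,N/\Lambda)$. For every demand, the load is therefore at most
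$$N\,\mathbb E\left[\frac{m}{m+\mathrm{Bin}(a,N/\Lambda)}\right]. \tag{8}$$

*Decentralization.* Take $a=\lfloor mM\Lambda/N\rfloor$, so that (6) is at most $M$. Let $\Lambda\to\infty$ with $B$, slowly enough that $B_0[\mathbb F:\mathbb F_q]=o(B)$. Repeat the construction along the files. The remaining $o(B)$ symbols are left uncached and are sent directly.

Each user draws a label uniformly and independently. For fixed $K$, two labels coincide with probability at most $K^2/\Lambda\to0$, and in that case the server sends the library. Otherwise (8) applies. Since $\mathrm{Bin}(a,N/\Lambda)$ converges in distribution to $\mathrm{Poi}(mM)$, we obtain $\Delta_K^{(P)}\le Nf_m(M)$. The distribution $P$ does not depend on $K$. ∎

*Remark 1.* With $\Lambda=N$ and one label per user, (6) and (8) give a centralized scheme for $N$ users with load at most $N/(1+M)$ at every $M=a/m$. For $a=1$ this agrees with (3) to within $1/(m+1)$.

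## VI. Proof of Converse in Theorems 2 and 3

### A. Preliminary Results

Let $\Omega$ be a finite-dimensional space over $\mathbb F_q$, with subspaces $Z_1,\dots,Z_L$. Given a random element $Y$ of the dual space $\Omega^*$ and a subspace $U\subseteq\Omega$, write $H(U)$ for the entropy of the restriction of $Y$ to $U$.

The first lemma is the entropy form of the Brascamp–Lieb inequality for finite groups [17]. We include a proof by the standard doubling argument (see, e.g., [18]).

**Lemma 1.** Suppose that $\sum_k\dim\big((Z_k+C)/C\big)\ge\mu\dim(\Omega/C)$ for every subspace $C$. Then $\sum_kH(Z_k)\ge\mu H(\Omega)$ for every distribution of $Y$.

*Proof.* Let $Y$ minimize the continuous functional $\Psi=\sum_kH(Z_k)-\mu H(\Omega)$. After a translation, we may assume that $0$ is in its support. Let $Y'$ be an independent copy, and put $S=Y+Y'$. For a subspace $U$,
$$2H(Y|_U)=H(S|_U,\,Y|_U)\ge H(S|_U)+H(Y|_U\mid S),$$
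with equality when $U=\Omega$. Hence $2\Psi(Y)\ge\Psi(S)+\mathbb E_s\Psi(Y\mid S=s)$, and so $S$ is a minimizer too.

Repeated doubling converges to the uniform distribution on the additive subgroup $\Gamma$ generated by the support. That distribution is therefore a minimizer.

On subgroups, $\Psi$ is submodular, so a sum of minimizing subgroups is minimizing. It is also invariant under multiplication by nonzero scalars. Hence the $\mathbb F_q$-span of $\Gamma$ is minimizing. If $C$ is the annihilator of this span, then $H(U)=\dim((U+C)/C)$ for every $U$. The hypothesis gives $\Psi\ge0$. ∎

We next recall the Harder–Narasimhan filtration [16], in the setting of subspaces. Define
$$\deg A=\sum_{k=1}^L\dim(A\cap Z_k).$$
This function is supermodular. For each real $\mu$, the maximizers of $\deg A-\mu\dim A$ are thus closed under sums. Let $A(\mu)$ be the largest one.

**Lemma 2.**

(i) If $\mu'\le\mu$, then $A(\mu)\subseteq A(\mu')$.

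(ii) Replace one of the $Z_k$ by any subspace, and let $A'(\cdot)$ be the resulting family. Then $A(\mu)\subseteq A'(\mu-1)$.

(iii) Suppose that $\Omega=\bigoplus_T\Omega_T$ and $Z_k=\bigoplus_T(Z_k\cap\Omega_T)$ for every $k$. Then $A(\mu)$ is the direct sum of the subspaces $A_T(\mu)$ computed in the summands.

*Proof.* For (ii), write $A=A(\mu)$, $A'=A'(\mu-1)$ and $b=\dim A-\dim(A\cap A')$. Optimality of $A$ gives $\deg A-\deg(A\cap A')\ge\mu b$. Any one subspace contributes between $0$ and $b$ to this difference. For the modified degree, supermodularity then gives
$$\deg'(A+A')-\deg'A'\ge\deg'A-\deg'(A\cap A')\ge(\mu-1)b.$$
So $A+A'$ is a maximizer for the modified family, and $A\subseteq A'$. The same argument without a replacement proves (i).

For (iii), it suffices to treat two summands. The objective at $A$ is at most the objective at $A\cap\Omega_1$ plus the objective at the projection of $A$ to $\Omega_2$. Hence $A_1(\mu)\oplus A_2(\mu)$ is a maximizer, and every maximizer projects into $A_2(\mu)$. By symmetry, every maximizer also projects into $A_1(\mu)$. ∎

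We have $A(\mu)=\Omega$ for $\mu\le0$ and $A(\mu)=0$ for $\mu>L$. Let
$$0=A_0\subset A_1\subset\dots\subset A_r=\Omega$$
be the distinct values. For $j\ge1$, let $\mu_j\in[0,L]$ be the largest $\mu$ with $A(\mu)=A_j$, and let $b_j=\dim(A_j/A_{j-1})$. By continuity, both $A_j$ and $A_{j-1}$ are maximizers at $\mu_j$. Therefore
$$\deg A_j-\deg A_{j-1}=\mu_jb_j. \tag{9}$$

The next lemma provides the subspace that the genie uses in place of a cache.

**Lemma 3.** Let $A=A(\mu)$, with $\mu$ uniform on $[0,L]$.

(i) For fixed $Z_1,\dots,Z_L$ and every distribution of $Y$,
$$\mathbb E_\mu H(A)\le\frac1L\sum_{k=1}^LH(Z_k).$$

(ii) Let $Z_0,Z_1,\dots,Z_L$ be i.i.d. random subspaces with mean dimension $c$, independent of $\mu$. Let $w=\dim\Omega>0$. Then
$$\mathbb E\dim A=c,\qquad \mathbb E\dim(A\cap Z_0)\ge\frac{c^2}{w}-\frac cL.$$

*Proof.* (i) For $A_{j-1}\subseteq C\subseteq A_j$, optimality gives $\deg A_j-\deg C\ge\mu_j\dim(A_j/C)$. This is the hypothesis of Lemma 1 for the images of $Z_k\cap A_j$ in $A_j/A_{j-1}$. Apply that lemma conditionally on the restriction of $Y$ to $A_{j-1}$. With the chain rule,
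$$\sum_kH(Z_k)\ge\sum_j\sum_kH(Z_k\cap A_j\mid A_{j-1})\ge\sum_j\mu_jH(A_j\mid A_{j-1})=\int_0^LH(A(\mu))\,d\mu.$$

(ii) By (9) and the Cauchy–Schwarz inequality,
$$\int_0^L\dim A(\mu)\,d\mu=\sum_j\mu_jb_j=\deg\Omega,$$
$$\int_0^L\deg A(\mu)\,d\mu=\sum_j\mu_j^2b_j\ge\frac{(\deg\Omega)^2}{w}.$$
Since $\mathbb E\deg\Omega=Lc$, the first line gives $\mathbb E\dim A=c$. The second line, with symmetry and Jensen's inequality, gives $\mathbb E\dim(A\cap Z_1)\ge c^2/w$.

To pass from $Z_1$ to the fresh subspace $Z_0$, we use the replace-one argument of learning theory [19]. Build $A'$ with $Z_0$ in place of $Z_1$. For each fixed $\mu$, Lemma 2(ii) and exchangeability give
$$\mathbb E\dim(A(\mu)\cap Z_1)\le\mathbb E\dim(A'(\mu-1)\cap Z_1)=\mathbb E\dim(A(\mu-1)\cap Z_0).$$
Average over $\mu\in[0,L]$. The last expectation lies in $[0,c]$, so the shift by one increases its average by at most $c/L$. ∎

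### B. The Genie

Let $W$ be the space of linear functionals of the library. Write $W=\bigoplus_nV_n$, where $V_n$ consists of the functionals of $F_n$. Let $Z_k\subseteq W$ be the row space of $\mathbf E_k$. Inside an entropy, a subspace stands for the values of its functionals on $F$.

Form $N$ disjoint groups of $L$ users, and let group $d$ request $F_d$. Let $X$ be the message for this demand. Entropies are taken over the files only, with the matrices and the genie's choices held fixed.

The genie builds random subspaces
$$0=U_N\subseteq U_{N-1}\subseteq\dots\subseteq U_0=W.$$
At stage $n$ there are $n$ *live* files, and $U_n$ contains $V_d$ for every other file $d$. The genie picks a live file $d$ uniformly at random and takes two steps.

1. It applies Lemma 3, with a fresh $\mu$, to the images of the caches of group $d$ in $W/U_n$. It enlarges $U_n$ to the preimage $U_n^+$ of $A$.
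2. It sets $U_{n-1}=U_n^++V_d$. File $d$ is no longer live.

The history before stage $n$ involves only the caches of groups already used. Given that history, the caches of group $d$ are i.i.d., with a law that does not depend on $d$. In particular, $U_n^+$ and $d$ are conditionally independent.

With $Z$ an independent cache drawn from $P$, define
$$w_n=\frac{\dim(W/U_n)}B,\qquad c_n=\frac{\mathbb E_Z\dim((Z+U_n)/U_n)}B.$$

**Lemma 4.** As $B\to\infty$,
$$\mathbb E\,R^\star\ge N-\sum_{n=1}^N\mathbb Ec_n-o(1). \tag{10}$$
Moreover,
$$\sum_{n=1}^N\frac{\mathbb Ec_n}{n}\le1. \tag{11}$$

*Proof.* For a user $k$ in group $d$, Fano's inequality gives $H(F_d\mid X,Z_k)=o(B)$. Put $\Xi=(X,U_n,F_d)$. Then
$$H(F\mid X,U_n)\le\dim\big((Z_k+U_n)/U_n\big)+H(F\mid\Xi)-H(Z_k\mid\Xi)+o(B).$$
Given a value of $\Xi$, the library minus a fixed vector is a random element of $(W/U_n)^*$. By Lemma 3(i), the average of $H(Z_k\mid\Xi)$ over the group is at least $\mathbb E_\mu H(U_n^+\mid\Xi)$. Also,
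$$H(F\mid\Xi)-H(U_n^+\mid\Xi)=H(F\mid X,U_{n-1}).$$
Averaging over the group and taking expectations gives
$$\mathbb EH(F\mid X,U_n)\le B\,\mathbb Ec_n+\mathbb EH(F\mid X,U_{n-1})+o(B).$$
Summing over $n$ and using $H(F\mid X)\ge(N-R^\star)B$ proves (10).

By Lemma 3(ii), step 1 lowers $w_n$ by $c_n$ on average. The $n$ live files span $W/U_n^+$, so step 2 removes at least a fraction $1/n$ of the remaining dimension on average. For $n\ge2$ this gives
$$\frac{\mathbb Ew_{n-1}}{n-1}\le\frac{\mathbb Ew_n}{n}-\frac{\mathbb Ec_n}{n}.$$
Since $c_1\le w_1$ and $w_N=N$, summation proves (11). ∎

It remains to bound $\sum_n\mathbb Ec_n$ from above.

### C. Proof of Theorem 2

*The potential.* Put $\varphi_0(x)=e^{-x}$ and $g_i=1-\varphi_i$ for $i\ge0$. Each $g_i$ is concave and increasing, with $g_i(0)=0$ and $g_i'\le1/(i+1)$.

Let $i\ge1$. Integration by parts in (1) gives $g_{i-1}=x\varphi_i/i$, and in particular $x\varphi_i\le i$. Differentiating
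$$\varphi_i(x)=ie^{-x}x^{-i}\int_0^xu^{i-1}e^u\,du$$
gives $xg_i'=x\varphi_i-ig_i$. Together these identities yield
$$(i-1)g_{i-1}=xg_i'+ig_i-\frac xi\varphi_i. \tag{12}$$

Define
$$\Phi_{n,i}(w,c)=w\,g_i(nic/w),$$
with value zero at $w=0$. As the perspective of a concave increasing function that vanishes at zero, $\Phi_{n,i}$ is concave, homogeneous of degree one, and nondecreasing in both arguments.

For a split placement, $W=\bigoplus_TW_T$, where $W_T$ consists of the functionals of block $T$. Every cache and every $V_d$ is a direct sum over the blocks. By Lemma 2(iii), so are all $U_n^+$ and $U_n$.

At stage $n$, give each block the state $(i,w,c)$. Here $i\le\min(m,n)$ is the number of live files in $T$, and $w$ and $c$ are the block's contributions to $w_n$ and $c_n$. Let $\Pi_n$ be the sum of $\Phi_{n,i}(w,c)$ over the blocks. Then $\Pi_0=0$. Concavity, homogeneity and monotonicity give
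$$\Pi_N\le\Phi_{N,m}(N,M)=N\big(1-f_m(M)\big). \tag{13}$$

Fix the history before stage $n$ and a block with $w>0$, so that $i\ge1$. We bound the block's expected potential after the stage, working backwards through the two steps.

*Step 2.* Suppose that step 1 has produced the state $(i,\tilde w,\tilde c)$. With probability $1-i/n$, file $d$ is outside the block, and the state does not change.

Otherwise $i$ decreases by one and $\tilde c$ does not increase. The $i$ live subfiles span the remaining space of the block, so its new dimension is at most $(i-1)\tilde w/i$ on average.

By Jensen's inequality, the expected new potential is at most
$$\Theta(\tilde w,\tilde c)=\tilde w\left[\Big(1-\frac in\Big)g_i(y)+\frac{i-1}{n}\,g_{i-1}(y)\right],\qquad y=\frac{(n-1)i\tilde c}{\tilde w}.$$
The function $\Theta$ is also concave, homogeneous and nondecreasing. Its derivative in $\tilde c$ is at most $n-1$.

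*Step 1.* Put $\rho=c/w\in[0,1]$. Lemma 3(ii), applied in the block, gives
$$\mathbb E\tilde w=(1-\rho)w,\qquad \mathbb E\tilde c\le(1-\rho)c+\frac cL.$$
Hence
$$\mathbb E\,\Theta(\tilde w,\tilde c)\le(1-\rho)\,\Theta(w,c)+\frac{(n-1)c}{L}. \tag{14}$$

*The two steps together.* Let $x=ni\rho$. In $\Theta(w,c)$ the argument is $y=x-i\rho$. Concavity and monotonicity give
$$g_i(y)\le g_i(x)-i\rho\,g_i'(x),\qquad g_{i-1}(y)\le g_{i-1}(x).$$
Substituting these bounds and using (12),
$$\frac{\Theta(w,c)}{w}\le g_i(x)-\rho\,\varphi_i(x)+\frac{i^2\rho}{n}\,g_i'(x).$$
Since $g_i+\varphi_i=1$, it follows that
$$\rho+(1-\rho)\frac{\Theta(w,c)}{w}\le g_i(x)+\rho^2\varphi_i(x)+\frac{i^2\rho}{n}\,g_i'(x)\le g_i(x)+\frac{(i+1)\rho}{n}. \tag{15}$$
The last inequality uses $ig_i'\le1$ and $\rho\varphi_i(x)\le1/n$, the latter being a restatement of $x\varphi_i\le i$.

Multiply (15) by $w$, combine it with (14), and sum over the blocks. Blocks with $w=0$ contribute nothing. We obtain
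$$\mathbb Ec_n+\mathbb E\Pi_{n-1}\le\mathbb E\Pi_n+\Big(m+1+\frac{N^2}{L}\Big)\frac{\mathbb Ec_n}{n}.$$
Summing over $n$ and applying (11) and (13),
$$\sum_{n=1}^N\mathbb Ec_n\le N\big(1-f_m(M)\big)+m+1+\frac{N^2}{L}.$$
With (10), this proves Theorem 2. ∎

### D. Proof of Theorem 3

For (4), treat the library as a single block and use the potential
$$\Phi_n(w,c)=\frac{ncw}{w+nc}.$$
It is concave, homogeneous and nondecreasing. After step 2 its expected value is at most
$$\Phi_{n-1}\big((1-\tfrac1n)\tilde w,\tilde c\big)=\big(1-\tfrac1n\big)\Phi_n(\tilde w,\tilde c).$$
The right side has derivative at most $n-1$ in $\tilde c$, so (14) holds with it in place of $\Theta$. Since $(\rho+1/n)\Phi_n=c$ and $\Phi_n\le w$,
$$c+(1-\rho)\big(1-\tfrac1n\big)\Phi_n=\Phi_n+\frac{\rho\,\Phi_n}{n}\le\Phi_n+\frac cn.$$
Summing as before gives $\sum_n\mathbb Ec_n\le\frac{NM}{1+M}+1+\frac{N^2}{L}$. Then (10) yields (4).

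For (5), a cached symbol lies in $U_n$ once none of its files is live. The live files form a uniformly random $n$-subset of $[N]$, so
$$\mathbb Ec_n\le M\left(1-\binom{N-n}{m}\Big/\binom Nm\right).$$
Using $\sum_{n=1}^N\binom{N-n}{m}=\binom{N}{m+1}$, we get $\sum_n\mathbb Ec_n\le\frac{m}{m+1}(N+1)M$. Then (10) yields (5). ∎

## VII. Conclusion

For split $m$-file linear placement and arbitrary delivery, we determined the optimal many-user load to within $m+1$ files, for all $N$, $M$ and $m$. For fixed $m$ and $M$, the load per file tends to $\mathbb E[m/(m+\mathrm{Poi}(mM))]$ as $N\to\infty$.

Two questions remain. The first is whether an $m$-file placement that is not split can have a smaller limit. Theorem 3 bounds any such gain by a factor $1+1/m$ but does not exclude it. The second concerns moderate numbers of users: the scheme works for every $K$, while the converse is shown to match it only when $K/N^2\to\infty$.
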